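\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{property}{Property}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\bf\LARGE Two Environments Make Generalizable\\[4pt] Reinforcement Learning Intractable}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Malik, Li and Ravikumar proved that learning a policy which does well on average over a distribution of environments can take exponentially many queries. This holds even if the environments have nearly equal rewards, share their transitions and an optimal trajectory, and are each easily solved by a linear policy. We give a one-page proof of their theorem from first principles. The hard distribution consists of two environments, each solved by repeating one action that can be identified in two queries. With $A$ actions and horizon $H$, we obtain a lower bound of order $A^{(1-\eta)H}$ for any fixed $\eta\in(0,1)$, in every feature dimension $d\ge2$. This gives their bound $\Omega(\min\{A^H,2^d\})$ for all $d\le(1-\eta)H\log_2A$. A separate short argument shows that such a restriction on $d$ is necessary.
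\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent is often trained on several environments, in the hope that one policy will serve for all of them. The hope seems well founded when the environments are almost identical, each is easy to solve, and a common optimal trajectory is known to exist. The main theorem of Malik, Li and Ravikumar~\cite[Theorem~1]{MLR} shows that these assumptions still allow exponential query complexity.

Their proof uses a distribution over exponentially many Markov decision processes (MDPs). Each MDP plants a rewarding path in every subtree at half depth, and only one of these paths is common to all the MDPs. Nearly orthogonal random features and a four-case analysis make the optimal policies linear, and a tree search solves each MDP. It is not apparent which of these ingredients the theorem needs, which raises the question:
\begin{center}
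\textbf{How simple can an instance be on which generalization is intractable?}
\end{center}

\noindent\textbf{Our Contributions.} We prove the theorem with two MDPs. Near the end of an episode, one MDP pays for action $1$ and the other pays for action $2$. Inside one hidden subtree, both pay for every action. Each MDP therefore has a constant optimal policy which reveals nothing about the hidden subtree, while a policy that does well on both must find that subtree. The planted paths, the nearly orthogonal features, the case analysis and the tree search all become unnecessary. The proof invokes no outside result and treats any number of actions directly. We also show that the resulting exponent is nearly tight.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:related} identifies the earlier ideas we use, and Section~\ref{sec:form} gives the definitions. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:disc}. Appendix~\ref{app:lower} contains the entire proof of the lower bound, and Appendix~\ref{app:tight} proves near tightness.

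\section{Related Work}\label{sec:related}
\noindent\textbf{Average Performance Setting.} The closest work is~\cite{MLR}, which contains the only earlier proof of the theorem that we know of. We keep two of its ideas: hiding the common solution in one subtree, and spreading a unit of reward over $\Theta(H)$ steps so that the reward functions stay close. Weight vectors that force one action throughout a level also appear there. Our change is to the rewards, which make such a policy optimal from all states at once.

\medskip
\noindent\textbf{Lower Bounds On Trees.} Hiding a reward in an exponentially large tree is a standard device~\cite{KAL,DKWY}. Our final counting step is the usual argument for unstructured search, with the averaging of Yao~\cite{Yao}. Du, Kakade, Wang and Yang~\cite{DKWY} developed the feature technique used in~\cite{MLR}. They also noted, for a single MDP, that constant dimension suffices to make an optimal policy linear when no margin is required. Their MDPs are individually hard, whereas ours must be individually easy.

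\medskip
\noindent\textbf{Conflicting Rewards.} Ye, Chen, Wang and Du~\cite{YCWD} use MDPs with opposed optimal actions to show that a policy which is nearly optimal across environments need not exist. Here such a policy exists, and the conflict serves to conceal it. Mixtures of two reward functions with common dynamics are studied in~\cite{KECM}, where the difficulty is that the active reward function is unobserved.

\section{Problem Formulation}\label{sec:form}
\textbf{Notation \& Preliminaries.} We work in the model of~\cite{MLR}. An MDP $M$ has actions $\Act=\{1,\dots,A\}$, states divided into levels $0,\dots,H-1$, and one initial state $s_0$. Rewards are nonnegative and total at most $1$ along any trajectory. The expected total reward of a possibly stochastic policy $\pi$ from state $s$ is $V^s_M(\pi)$. State-action pairs are represented by distinct unit vectors $\phi(s,a)\in\R^d$. A \emph{linear policy} is given by unit vectors $\theta_0,\dots,\theta_{H-1}$. At a state $s$ on level $h$, it takes an action $a$ maximizing $\phi(s,a)^T\theta_h$.

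\subsection{Problem Setting}
\noindent\textbf{Average Performance Setting.} For a distribution $\D$ over MDPs, let $J(\pi)=\E_{M\sim\D}[V^{s_0}_M(\pi)]$. The learner seeks a policy $\pi$, linear or not, that is \emph{good} in the sense that
\[
J(\pi)\ \ge\ \max_{\text{linear }\pi'}J(\pi')-\tfrac14 .
\]

\noindent\textbf{Strong Query Model (SQM).} The learner draws independent MDPs from $\D$ for free. At unit cost, it may submit any pair $(s,a)$ to any MDP it has drawn, and observe the reward and the next state.

\medskip
As in the proof in~\cite{MLR}, a lower bound concerns a known family of distributions with a hidden parameter. For a single known distribution, the answer could be built into the learner.

\subsection{Weak Proximity}
\begin{condition}[Weak Proximity~\cite{MLR}]
With parameters $\xi_r,\xi_{tr},\alpha\ge0$, this requires the following of the MDPs supporting $\D$.
\begin{enumerate}
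\item[(a)] They have the same states and actions. At each $(s,a)$, any two of them have rewards within $\xi_r$, and transition distributions within $\xi_{tr}$ in total variation.
\item[(b)] One deterministic policy $\pi^\star$ has $V^{s_0}_M(\pi^\star)\ge\max_\pi V^{s_0}_M(\pi)-\alpha$ for all of them.
\end{enumerate}
\end{condition}

\subsection{Tractability of Individual Optimization}
\begin{property}[Strong Individual Optimization (SIO)~\cite{MLR}]
With parameters $k>0$ and $0\le\beta<1/4$, this requires the following for every $M$ supporting $\D$.
\begin{enumerate}
\item[(a)] Some linear policy is optimal in $M$ from every state.
\item[(b)] A fixed solver, known to the learner, takes any state $s$ and makes $O(AH^k)$ queries to $M$. Almost surely it returns a linear policy $\pi$ with $V^s_M(\pi)\ge\max_{\pi'}V^s_M(\pi')-\beta$, together with the value $V^s_M(\pi)$.
\end{enumerate}
\end{property}

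\section{Main Results}\label{sec:results}
Section~\ref{sec:lower} states the lower bound with explicit constants and deduces the theorem of~\cite{MLR}. Section~\ref{sec:tight} shows how far the exponent can go. The query model is SQM throughout.

\subsection{Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:main}
Let $A,d\ge2$ and $H=m+n$ with integers $m,n\ge1$. There is a family $\{\D_x:x\in\Act^m\}$ in which each $\D_x$ is uniform on two deterministic MDPs, satisfies Weak Proximity with $\xi_r=1/n$ and $\xi_{tr}=\alpha=0$, and satisfies SIO with $\beta=0$ and every $k>0$. For any randomized algorithm and any integer $q\ge0$, there is an $x$ such that
\[
\Pr\bigl[\text{on $\D_x$, the algorithm outputs a good policy within $q$ queries}\bigr]\ \le\ \frac{q+2}{A^m}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The features, the transitions and the solver are the same for the whole family, so the learner may be given all three. Taking $n=\lfloor\eta H\rfloor$ and requiring success probability $1/2$ gives the following.

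\begin{corollary}\label{cor:main}
Fix $\eta\in(0,1)$ and $k\ge3$, and let $A,d\ge2$ and $H\ge1/\eta$. There is a family of distributions over deterministic MDPs, satisfying Weak Proximity with $\xi_r=\Theta(1/H)$ and $\xi_{tr}=\alpha=0$, and SIO with $\beta=0$ and $k$, on which finding a good policy with probability at least $1/2$ requires at least
\[
\tfrac12A^{(1-\eta)H}-2
\]
queries in the worst case. For $d\le(1-\eta)H\log_2A$, this is $\Omega(\min\{A^H,2^d\})$.
\end{corollary}
Theorem~1 of~\cite{MLR} asserts the existence of instances with these parameters and query cost $\Omega(\min\{A^H,2^d\})$, where $d$ is chosen as part of the instance. The choice $d=\lfloor(1-\eta)H\log_2A\rfloor$ proves that statement, with a dimension linear in $H$ and a bound exponential in $H$. For comparison, the proof in~\cite[Appendix~A.1]{MLR} takes $A=2$ and $d$ polynomial in $H$, and reduces to a search among $2^{H/2-1}$ subtrees. That search accounts for order $2^{H/2}$ queries, which Corollary~\ref{cor:main} matches at $\eta=1/2$ and exceeds for smaller $\eta$, in every dimension $d\ge2$.

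\subsection{Near Tightness}\label{sec:tight}
One might hope for $\Omega(A^H)$ when $d$ is large. The next result, proved in Appendix~\ref{app:tight}, shows that no construction achieves this. It plays no part in the lower bound.

\begin{proposition}\label{prop:tight}
Let $\D$ be supported on deterministic MDPs, and satisfy Weak Proximity with $\xi_{tr}=0$ and SIO with $\beta=0$ and $k\ge2$. Let $\ell\in\{1,\dots,H\}$ satisfy $\ell\xi_r\le1/16$. Given $\ell$ and the solver, one can find a good policy with probability at least $1/2$ using $O(A^{H-\ell+1}H^k)$ queries.
\end{proposition}
Suppose $\xi_r\le C/H$ for a constant $C\ge1$, and take $\ell=\lfloor H/(16C)\rfloor$ and $\eta=1/(32C)$. The cost is then $o(A^{(1-\eta)H})$ as $H\to\infty$. A lower bound of $\Omega(\min\{A^H,2^d\})$ therefore forces $d\le(1-\eta)H\log_2A$ for large $H$. So, as $\eta$ varies, Corollary~\ref{cor:main} covers every growth rate of $d$ for which the bound stated in~\cite{MLR} can hold.

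\section{Discussion}\label{sec:disc}
The intractability under Weak Proximity needs neither many environments nor high-dimensional features. It arises because an MDP can have many optimal trajectories, and a solver is free to return one that is useless in the other environment.

We have addressed only the main theorem of~\cite{MLR}. Their results on Meta RL and on varying transitions are separate statements. In particular, their Meta RL bounds need test environments that cost order $AH^k$ queries to solve, whereas ours cost two. Theorem~\ref{thm:main} and Proposition~\ref{prop:tight} both have exponents of the form $H-\Theta(1/\xi_r)$, and we leave the sharp constant open.

\appendix
\section{Lower Bound Proof Details}\label{app:lower}
This appendix proves Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Construction Details.} The states are the words $s$ over $\Act$ of length $|s|<H$, and $s_0$ is the empty word. Action $a$ leads from $s$ to $sa$, except that on level $H-1$ it ends the episode. For $x\in\Act^m$ and $b\in\{1,2\}$, the MDP $M_{x,b}$ has rewards
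\begin{equation}\label{eq:reward}
R_{x,b}(s,a)=
\begin{cases}
1/n & \text{if $|s|\ge m$ and ($a=b$ or $s$ begins with $x$)},\\
0 & \text{otherwise}.
\end{cases}
\end{equation}
Only the last $n$ steps pay, so total rewards are at most $1$. Let $\D_x$ be uniform on $\{M_{x,1},M_{x,2}\}$.

For the features, fix distinct unit vectors $v_1,\dots,v_A\in\R^d$, with minimum pairwise distance $\delta$. Since $d\ge2$, we can choose distinct unit vectors $\phi(s,a)$ with $\|\phi(s,a)-v_a\|<\delta/2$, and we use the same choice for all $x$ and $b$. Among the features at a state $s$, only $\phi(s,a)$ is within $\delta/2$ of $v_a$, so it alone has the largest inner product with $v_a$. Thus $\theta_h=v_a$ selects action $a$ throughout level $h$, and \emph{every fixed sequence of actions is a linear policy}.

\medskip
\noindent\textbf{Verifying Weak Proximity.} The transitions are shared and all rewards lie in $\{0,1/n\}$, so (a) holds with $\xi_{tr}=0$ and $\xi_r=1/n$. Playing $x$ and then repeating action $1$ earns $1$ in both MDPs, so (b) holds with $\alpha=0$. This policy is linear, so a policy $\pi$ is good exactly when $J(\pi)\ge3/4$.

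\medskip
\noindent\textbf{Verifying SIO.} In $M_{x,b}$, the linear policy that always plays $b$ earns the maximum $1/n$ at every step on levels $m,\dots,H-1$. It is therefore optimal from every state $s$, with value $\min\{n,H-|s|\}/n$. The solver only needs to learn $b$, and it does so by querying action $1$ at two distinct states on level $m$. If $b=1$, both queries pay. If $b=2$, at most one pays, since at most one of the states is $x$. This gives (a) and (b) with $\beta=0$ and every $k>0$.

\medskip
\noindent\textbf{Good Policies Visit $x$.} Let $p_\pi(y)$ be the probability that the first $m$ actions of $\pi$ spell $y$. This distribution on $\Act^m$ depends on neither $x$ nor $b$. At a state that does not begin with $x$, each action pays in at most one of the two MDPs. A trajectory that misses $x$ thus earns at most $1/2$ on average over $\D_x$, and so
\[
J(\pi)\ \le\ p_\pi(x)+\tfrac12\bigl(1-p_\pi(x)\bigr).
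\]
Hence every good policy has $p_\pi(x)\ge1/2$.

\medskip
\noindent\textbf{Counting Queries.} Fix the algorithm's random coins and the labels $b_1,b_2,\dots$ of the MDPs it draws. Their joint distribution does not depend on $x$. Consider the \emph{reference run}, in which queries are answered by~\eqref{eq:reward} with the clause ``or $s$ begins with $x$'' deleted, and which is stopped if it attempts more than $q$ queries. This run does not depend on $x$.

Mark a word $y\in\Act^m$ if the reference run queries a state beginning with $y$, or outputs a policy $\pi$ with $p_\pi(y)\ge1/2$. At most $q+2$ words are marked. If $x$ is unmarked, then by induction on the queries, the run on $\D_x$ receives the same answers as the reference run. So either it gives no output within $q$ queries, or it outputs the same $\pi$, which has $p_\pi(x)<1/2$ and is not good.

For each choice of coins and labels, the algorithm therefore succeeds within $q$ queries for at most $q+2$ words $x$. Taking expectations, its $A^m$ success probabilities sum to at most $q+2$, so one of them is at most $(q+2)/A^m$. \hfill$\Box$

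\section{Near Tightness Of Theorem~\ref{thm:main}}\label{app:tight}
We prove Proposition~\ref{prop:tight} by applying the idea of the Simulation Lemma~\cite{KS} to the last $\ell$ steps. The transitions are shared and deterministic, so an action sequence $w\in\Act^H$ follows the same trajectory in every MDP, and some deterministic policy plays it. Let $G_M(w)$ be its total reward in $M$, and let $G(w)=\E_{M\sim\D}[G_M(w)]$. Every $J(\pi)$ is a convex combination of the numbers $G(w)$, so it suffices to maximize $G$ to within $1/4$.

Draw one MDP $M_0$. For each $u\in\Act^{H-\ell}$, play $u$ in $M_0$, call the solver at the state reached, and follow the returned policy. This extends $u$ to a candidate $\bar u\in\Act^H$. Any $w$ that begins with $u$ has $G_{M_0}(w)-G_{M_0}(\bar u)\le0$. The first $H-\ell$ rewards cancel in this difference, so replacing $M_0$ by another MDP in the support changes it by at most $2\ell\xi_r\le1/8$. Hence $G(w)\le G(\bar u)+1/8$, and some candidate maximizes $G$ to within $1/8$.

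Now play every candidate in $N=\lceil128\ln(4A^H)\rceil$ fresh MDPs, and return the one with the best average. Hoeffding's inequality~\cite{Hoe} states that the average of $N$ independent $[0,1]$-valued variables deviates from its mean by more than $t$ with probability at most $2e^{-2Nt^2}$. By a union bound, all the averages are accurate to within $1/16$ with probability at least $1-2A^He^{-N/128}\ge1/2$. In that event the selection loses at most a further $1/8$. Each of the $A^{H-\ell}$ candidates costs $O(AH^k+NH)=O(AH^k)$ queries. \hfill$\Box$

\end{document}
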